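# On Non-Interactive Simulation from Markov Sources with Positive Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies non-interactive source simulation (NISS) from inputs with memory. Two agents observe the two components of a stationary finite-state hidden Markov source and, without communicating, generate $k$-ary outputs within total variation distance $\epsilon$ of a target distribution. Existing decidability and input complexity results assume IID inputs. It is shown that if all transition probabilities are at least $\delta>0$, then $(k/\epsilon)^{A}$ samples suffice for every simulatable target, where $A$ is computable from $\delta$. In particular, approximate NISS is decidable for these sources. The proof combines a hypercontractive inequality that is uniform in the sequence length, a reduction to independent blocks, and a bound for hypercontractive IID sources that does not depend on the alphabets. Positivity cannot be relaxed to positivity of the two-step transitions: a four-state source with the latter property is given for which a common fair bit is simulatable but takes $\exp(\Theta(1/\epsilon))$ samples.

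## I. Introduction

Agents who cannot communicate can still coordinate by processing correlated observations. Witsenhausen [2] showed that such coordination is limited: IID observations with no common part do not even yield a shared fair bit. The NISS problem asks which joint distributions can be produced. Physical observations are usually correlated across time as well as across terminals, and Markov sources are the basic model of such memory.

In the scenario considered here, Alice observes $X^d$ and Bob observes $Y^d$, where $(X_i,Y_i)$ is a function of the state at time $i$ of a stationary finite Markov chain. They output $U,V\in[k]$. Salehi and Shirani [1] organize NISS around three questions:

- **Decidability:** Can an algorithm recognize, to a given accuracy, the simulatable targets?
- **Input Complexity:** How large must $d$ be for accuracy $\epsilon$?
- **Implementability:** Can the simulating functions be found?

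They construct a Fourier basis for one Markov source, which has independent increments, and propose sources with memory for future study. We ask whether memory changes the order of growth of the input complexity.

For IID inputs, approximate decidability was proved in [4] for binary outputs and in [5] for finite outputs. The bound $\exp\operatorname{poly}(k/\epsilon)$ was obtained in [6]. Wang [7] recently proved a polynomial bound whose constant and exponent depend on the source. He also showed that some doubly symmetric binary sources need $\Omega(1/\epsilon)$ samples. To our knowledge, even decidability was not known for general positive Markov sources.

There are two obstacles to applying these results to blocks of a Markov source. First, for a fixed spacing, the law of many blocks generally becomes singular to the product law as their number grows. Second, the block alphabets are exponentially large, and the constants in [7] depend on the alphabets. This paper makes the following contributions:

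- **Positive Markov Sources:** If all transition probabilities are at least $\delta$, the input complexity is at most $(k/\epsilon)^{A(\delta)}$. Approximate NISS is decidable, and simulating functions can be computed (Theorem 3 and Corollary 1).
- **Hypercontractivity and Block Reduction:** For a positive source with no common part, conditional expectation between $X^n$ and $Y^n$ is a contraction from $L^2$ to $L^q$, with $q>2$ independent of $n$ (Theorem 1). Protocols of any length can be transferred to independent blocks with small error (Proposition 1).
- **Hypercontractive IID Sources:** For a finite IID source that is hypercontractive in both directions with exponent $q\in(2,3]$, the input complexity is at most $C_q(k^2/\epsilon)^{20/(q-2)}$, whatever the alphabets (Theorem 2).
- **Forbidden Transitions:** An explicit four-state source with positive two-step transitions has exponential input complexity (Theorem 4).

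*Other Related Works:* Hypercontractivity of memoryless sources goes back to [8] and was applied to NISS in [3]. Peyre [9] bounds maximal correlation under partial independence. Lemma 1 is a version of classical inequalities for one-dimensional systems [10]–[12], proved here to obtain constants that do not depend on the alphabets. The derivation of hypercontractivity from a logarithmic Sobolev inequality originates with Gross [13].

Theorem 2 follows the plan of [4]–[7], which keeps a few discrete coordinates and makes the others Gaussian. Its first step is a variant of the boosting step in [5], and its second is the invariance argument of [14]. Its third uses the normalized projection of [6], which Wang [7] applies directly to simplex-valued functions. Theorem 4 uses path coupling [15] and a thinning related to the field dynamics of [16].

*Organization:* Section II formulates the problem. Section III treats hypercontractivity, Section IV the block reduction, and Section V the input complexity. Section VI studies forbidden transitions, and Section VII concludes. The longer proofs are in the appendices.

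## II. Problem Formulation and Preliminaries

*Notation.* We write $[k]=\{1,\dots,k\}$, $\Delta_k$ for the probability simplex, and $d_{TV}(P,Q)=\sum_x|P(x)-Q(x)|$. The vector $S$ with coordinate $i$ removed is $S_{-i}$. For $F\ge0$, let $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. For vector-valued $w$, let $\|w\|_2^2=\mathbb E|w|^2$. Unless stated otherwise, $C$ is a constant computable from $\delta$, whose value may change from line to line.

### A. NISS from Markov Sources

**Definition 1 (Markov Source).** A Markov source consists of a stationary chain $(S_i)$ on a finite set, with irreducible transition matrix $K$ and stationary law $\pi$, and observations $X_i=\mathsf x(S_i)$, $Y_i=\mathsf y(S_i)$. The maps $\mathsf x,\mathsf y$ are onto $\mathcal X,\mathcal Y$. For $0<\delta\le\frac12$, the source is *$\delta$-positive* if $K(s,t)\ge\delta$ for all $s,t$. It is *connected* if the support of $(X_1,Y_1)$ is a connected bipartite graph, that is, if $X_1$ and $Y_1$ have no common part.

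Every finite IID source is $\delta$-positive for some $\delta$, with its support as the state set. So is the stationary version of Case Study 3 in [1] when $0<\delta_x,\delta_y<1$.

**Definition 2 (Input Complexity).** Let $\mathcal Q_d(k)$ be the set of distributions
$$Q(u,v)=\mathbb E[f_u(X^d)g_v(Y^d)],\qquad f:\mathcal X^d\to\Delta_k,\quad g:\mathcal Y^d\to\Delta_k.$$
The simulatable set $\mathcal Q(k)$ is the closure of $\bigcup_d\mathcal Q_d(k)$. The input complexity $d(k,\epsilon)$ is the least $d$ such that every element of $\mathcal Q(k)$ is within distance $\epsilon$ of $\mathcal Q_d(k)$.

Simplex-valued functions represent private randomness, which is removed in Remark 1. Throughout, $k\ge2$ and $0<\epsilon\le1$.

### B. Standard Inequalities

**Fact 1 ([17]).** For independent $\xi_i$ and $\mathcal H\in\{\operatorname{Var},\operatorname{Ent}\}$, we have $\mathcal H(F(\xi))\le\sum_i\mathbb E\,\mathcal H(F\mid\xi_{-i})$. If $F\ge0$ and $\mathbb EF=1$, then $\mathbb E[FW]\le\operatorname{Ent}(F)+\log\mathbb Ee^W$. For $F\ge 0$, $\mathbb EF\cdot\operatorname{Ent}(F)\le\operatorname{Var}(F)$.

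**Fact 2 ([18], [19]).** Let $q\ge2$. A tensor product of linear contractions from $L^2$ to $L^q$ is such a contraction. For a standard Gaussian $G$, $\|a+bG\|_q^2\le a^2+(q-1)b^2$.

**Fact 3 ([19]).** The maximal correlation of two jointly Gaussian vectors equals the largest correlation between linear functions of them.

**Fact 4 ([20]).** For independent centered $\xi_j$ and $1\le r\le2$, $\mathbb E|\sum_j\xi_j|^r\le2\sum_j\mathbb E|\xi_j|^r$.

## III. Hypercontractivity of Positive Markov Sources

We need a class of chains that is closed under conditioning on observations.

**Definition 3 ($\delta$-Chain).** A finite-valued vector $(S_1,\dots,S_n)$ is a $\delta$-chain if its law is proportional to
$$\prod_i\omega_i(s_i)\prod_{i\ge2}\Phi_i(s_{i-1},s_i),\qquad \omega_i\ge0,\quad \delta\le\Phi_i\le1.$$

The states of a $\delta$-positive source form a $\delta$-chain. Conditioning on an event $\{S_i\in\mathcal A_i\text{ for all }i\}$ changes only the $\omega_i$.

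**Lemma 1 (Inequalities for $\delta$-Chains).** *Let $F$ be a function of a $\delta$-chain, nonnegative wherever its entropy appears.*

*i) For $\mathcal H\in\{\operatorname{Var},\operatorname{Ent}\}$, $\ \mathcal H(F)\le C\sum_i\mathbb E\,\mathcal H(F\mid S_{-i})$.*

*ii) If each $\eta_i\in[0,1]$ is a function of $(S_{i-1},S_i,S_{i+1})$, then $\sum_i\operatorname{Cov}(F,\eta_i)^2\le C\,\mathbb EF\cdot\operatorname{Ent}(F)$.*

The proof is given in Appendix A. For a function $F$ of $X=X^n$, define its energy by
$$\mathcal E(F)=\sum_{i=1}^n\mathbb E\operatorname{Var}(F\mid X_{-i}).$$
The next lemma bounds the energy of Alice's estimate of a function of Bob's sequence.

**Lemma 2 (Energy of Conditional Expectations).** *Consider a connected $\delta$-positive source. Let $g=g(Y^n)\ge0$ and $h=\mathbb E[g\mid X]$. Uniformly in $n$ and $p\in[2,3]$,*
$$\mathcal E(h^{p/2})\le C\,\mathbb E\big[h^{p-1}\operatorname{Ent}(g\mid X)\big].$$
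*In particular, $\mathcal E(h)\le C\|g\|_2^2$.*

The proof is given in Appendix B.

**Definition 4 (Hypercontractive Pair).** A pair $(X,Y)$ is $q$-hypercontractive if, for all real functions $f$ and $g$,
$$\|\mathbb E[g(Y)\mid X]\|_q\le\|g(Y)\|_2\quad\text{and}\quad\|\mathbb E[f(X)\mid Y]\|_q\le\|f(X)\|_2 .$$

**Theorem 1 (Uniform Hypercontractivity).** *There is $q\in(2,3]$, computable from $\delta$, such that $(X^n,Y^n)$ is $q$-hypercontractive for every connected $\delta$-positive source and every $n$.*

The proof is given in Appendix C.

## IV. Reduction to Independent Blocks

Let $P_L$ be the law of $(X^L,Y^L)$, regarded as one letter of an IID source. We couple the Markov source with independent blocks that agree with it at most positions. In a long sequence the coupling fails many times, but Lemma 2 allows us to work with functions that are insensitive to these failures.

**Proposition 1 (Block Reduction).** *For a connected $\delta$-positive source, all $n$ and all $L\ge2$, each $Q\in\mathcal Q_n(k)$ is within distance*
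$$Ck\left(\frac{\log L}{L}\right)^{1/4}$$
*of a distribution generated from finitely many independent samples of $P_L$.*

The proof is given in Appendix D.

## V. Input Complexity for Positive Markov Sources

The alphabets of $P_L$ grow exponentially in $L$, while its hypercontractive exponent stays bounded away from $2$. This exponent alone controls the input complexity.

**Theorem 2 (Input Complexity of Hypercontractive IID Sources).** *If one letter of a finite IID source is $q$-hypercontractive, where $2<q\le3$, then*
$$d(k,\epsilon)\le C_q\,(k^2/\epsilon)^{20/(q-2)},$$
*with $C_q$ computable from $q$ alone.*

The proof is given in Appendix E. We can now prove the main result.

**Theorem 3 (Input Complexity of Positive Markov Sources).** *There is $A$, computable from $\delta$, such that every stationary $\delta$-positive Markov source satisfies $d(k,\epsilon)\le(k/\epsilon)^A$.*

*Proof.* Suppose first that the source is not connected. Both agents know the component $W_i$ containing $(X_i,Y_i)$, and every value of $W^d$ has probability at most $(1-\delta)^d$. Assigning these values greedily to output pairs approximates any target within $2k^2(1-\delta)^d$.

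Now suppose the source is connected. Choose $L\le C(k/\epsilon)^5$ so that the error in Proposition 1 is at most $\epsilon/3$. By Theorems 1 and 2, at a further cost of $\epsilon/3$ we may use only $m\le C(k^2/\epsilon)^{20/(q-2)}$ independent samples of $P_L$.

The law of $m$ blocks of the Markov source, separated by gaps of length $r$, is within $2m(1-\delta)^r$ of $P_L^{\otimes m}$. This is at most $\epsilon/3$ for some $r\le C\log(2m/\epsilon)$. Thus $m(L+r)$ samples suffice. Since $k/\epsilon\ge2$, the constants can be absorbed into $A$. ∎

By the lower bound in [7], polynomial dependence on $1/\epsilon$ is necessary for some sources in this class.

**Corollary 1 (Decidability and Implementability).** *There is an algorithm with the following property. Given a source with positive rational transition probabilities, a rational target $Q$ and a rational $\epsilon$, it either finds a protocol within $2\epsilon$ of $Q$, or correctly reports that no simulatable distribution is within $\epsilon$ of $Q$.*

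*Proof.* Take the bound $d$ of Theorem 3 for accuracy $\epsilon/2$. Search all pairs $f,g$ with values in a finite rational $\epsilon/4$-net of $\Delta_k$. Rounding a protocol to this net changes its output law by at most $\epsilon/2$. ∎

**Remark 1.** If neither $X_1$ nor $Y_1$ is constant, Theorem 3 also holds for deterministic functions. Give each agent one further window of length $r$, preceded by a gap of length $r$. These two windows and the original one are within $4(1-\delta)^r$ of independent. Each agent's new observation has atoms at most $(1-\delta)^r$, so it can replace private randomness when $r=\lceil C\log(k/\epsilon)\rceil$.

## VI. Case Study: A Source with Forbidden Transitions

Let the pair $(X_i,Y_i)$ itself be the state, with values $o=(0,0)$, $s_1=(1,1)$, $s_2=(1,2)$, $s_3=(1,0)$. In this order, let
$$K=\begin{pmatrix}0.97&0.01&0.01&0.01\\ 1/2&1/4&1/4&0\\ 3/4&0&1/4&0\\ 3/4&0&0&1/4\end{pmatrix}.$$
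This source is connected, and all entries of $K^2$ are positive.

Alice sees runs of ones. Bob sees a run exactly when it uses the states $s_1,s_2$. Starting from $o$, the probability of making a run of length $j$ and returning to $o$ is
$$\lambda_j=\frac{(3j+2)+3}{100\cdot4^{j}},\tag{1}$$
where the term $3$ comes from $s_3$. Bob therefore misses a run of length $j$ with probability $3/(3j+5)$. Runs on which the agents agree with probability $1-\epsilon$ exist, but they are exponentially rare. No protocol avoids this cost.

**Theorem 4 (Exponential Input Complexity).** *For this stationary source, a common fair bit is simulatable. The least number of samples that generates it within distance $\epsilon$ is $\exp(\Theta(1/\epsilon))$ as $\epsilon\to0$.*

The proof is given in Appendix F.

## VII. Conclusion and Future Directions

For stationary Markov sources with positive transition probabilities, the input complexity of two-agent NISS was shown to be polynomial, and the approximate problem was shown to be decidable. With forbidden transitions, the input complexity can be exponential even on four states.

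The exponent $A(\delta)$ obtained here is large, and we do not know whether it can be made independent of $\delta$. Other directions are to identify the patterns of forbidden transitions that preserve polynomial growth, and to treat more than two agents.

## Appendix A: Proof of Lemma 1

Summing out later coordinates shows that a $\delta$-chain is Markov, with kernels $K_i(s,t)\propto\Phi_i(s,t)\nu_i(t)$ for some probability vectors $\nu_i$. Hence
$$\delta\nu_i(t)\le K_i(s,t)\le\nu_i(t)/\delta .\tag{2}$$
We can thus generate $S$ from independent variables $\xi_1,\dots,\xi_n$, with $\xi_1=S_1$. For $i\ge2$, $\xi_i$ contains a Bernoulli($\delta$) flag $J_i$ and the randomness needed for the following draw. If $J_i=1$, draw $S_i$ from $\nu_i$ without reference to $S_{i-1}$. Otherwise, draw it from $(K_i(S_{i-1},\cdot)-\delta\nu_i)/(1-\delta)$. Given $S$, the flags are independent, and by (2) each equals $1$ with probability at least $\delta^2$.

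**Proof of Part i).** For entropy, we may assume $F>0$. In both cases
$$\mathcal H(F)=\min_c\mathbb E\,D(F,c),\tag{3}$$
with the minimum at $c=\mathbb EF$. Here $D(a,c)\ge0$ is $(a-c)^2$ or $a\log(a/c)-a+c$. For an interval $I$, put $F_I=\mathbb E[F\mid S_{I^c}]$ and $V_I=\mathbb E\,D(F,F_I)$.

Split $I$ into adjacent intervals $I_1,I_2$. Given $S_{I^c}$, only one factor $\Phi_i$ joins them, so their joint law has density in $[\delta,1/\delta]$ with respect to a product law. Use (3) to pass to that product law, apply Fact 1, and use the conditional form of (3) to pass back. This gives $V_I\le\delta^{-2}(V_{I_1}+V_{I_2})$. By bisection,
$$V_I\le\delta^{-2\lceil\log_2|I|\rceil}\sum_{i\in I}V_{\{i\}}.\tag{4}$$

Let $j(i)$ be the first index after $i$ whose flag is $1$, or $n+1$ if there is none. Both $j(i)$ and the states outside $[i,j(i))$ are functions of $\xi_{-i}$. By Fact 1 and (3),
$$\mathcal H(F)\le\sum_{i<j}\mathbb E\big[D(F,F_{[i,j)})\mathbf 1\{j(i)=j\}\big]\le\sum_{i<j}(1-\delta^2)^{j-i-1}V_{[i,j)}.$$
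Each site lies in at most $m$ intervals of length $m$. By (4), the claim holds with $C=\sum_{m\ge1}m\,\delta^{-2\lceil\log_2m\rceil}(1-\delta^2)^{m-1}$.

**Proof of Part ii).** Let $W=\sum_ja_j\eta_j$. Two continuations of the chain from different values of $S_i$ merge at the next flag equal to $1$. So, given $S_1,\dots,S_{i-1}$, the $i$th increment of the Doob martingale of $W$ lies in an interval of length
$$r_i=\sum_{j\ge i-1}|a_j|(1-\delta)^{j-i-1}.$$
Young's convolution inequality gives $\sum_ir_i^2\le C|a|^2$. Hoeffding's lemma then gives $\log\mathbb Ee^{W-\mathbb EW}\le C|a|^2$. Normalize $\mathbb EF=1$. By Fact 1,
$$\sum_ja_j\operatorname{Cov}(F,\eta_j)\le\operatorname{Ent}(F)+C|a|^2 .$$
Take $a_j=\operatorname{Cov}(F,\eta_j)/(2C)$. ∎

## Appendix B: Proof of Lemma 2

Positivity gives $\mathbb P(S_i=s\mid S_{-i})\ge\delta^2$ for every state $s$. Put $h_i=\mathbb E[g\mid X_{-i},Y_i]$. Fix sequences $(x,y)$ of positive probability, and let the subscript $x$ denote conditioning on $X=x$. Define
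$$\eta_i=\frac{\delta^2\,\mathbf 1\{Y_i=y_i\}}{\mathbb P(X_i=x_i\mid Y_i=y_i,S_{-i})}.$$
This is a $[0,1]$-valued function of $(S_{i-1},S_i,S_{i+1})$, and $\mathbb E_x\eta_i\ge\delta^4$. For every function $G$ of $(S_{-i},Y_i)$,
$$\mathbb E\big[G\eta_i\mathbf 1\{X=x\}\big]=\delta^2\,\mathbb E\big[G\,\mathbf 1\{X_{-i}=x_{-i},Y_i=y_i\}\big].$$
Taking $G=g$ and $G=1$ shows that $h_i(x_{-i},y_i)=\mathbb E_x[g\eta_i]/\mathbb E_x\eta_i$. Consequently, at $(x,y)$,
$$0\le h_i\le\delta^{-4}h,\qquad|h_i-h|\le\delta^{-4}|\operatorname{Cov}_x(g,\eta_i)|.$$
Given $X=x$, the states form a $\delta$-chain. The mean value theorem and Lemma 1(ii) give the pointwise bound
$$\sum_i(h_i^{p/2}-h^{p/2})^2\le Ch^{p-2}\sum_i(h_i-h)^2\le Ch^{p-1}\operatorname{Ent}(g\mid X).\tag{5}$$

Now fix $X_{-i}$. Then $h$ is a function on the left vertices of the support graph, and $h_i$ is a function on its right vertices. The graph is connected, so the oscillation of $h^{p/2}$ is at most the sum of $|h_i^{p/2}-h^{p/2}|$ over all edges. Each edge has conditional probability at least $\delta^2$. Therefore
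$$\operatorname{Var}(h^{p/2}\mid X_{-i})\le\delta^{-4}\,\mathbb E\big[(h_i^{p/2}-h^{p/2})^2\mid X_{-i}\big].$$
Sum over $i$, take expectations and apply (5). The last assertion follows by taking $p=2$, since $h\operatorname{Ent}(g\mid X)\le\operatorname{Var}(g\mid X)$. ∎

## Appendix C: Proof of Theorem 1

By symmetry, it suffices to bound $h=\mathbb E[g\mid X]$, and we may assume $g>0$. On a space whose atoms are at least $\delta^2$, every $F>0$ satisfies
$$\operatorname{Ent}(F)\le\frac{\operatorname{Var}(F)}{\mathbb EF}\le\frac{4\max F}{\mathbb EF}\operatorname{Var}(\sqrt F)\le4\delta^{-2}\operatorname{Var}(\sqrt F).$$
Apply this to each term in Lemma 1(i). Conditioning on $S_{-i}$ instead of $X_{-i}$ can only reduce an expected variance. Hence Lemma 2 gives a constant $C_0\ge1$ such that, for all $q\in[2,3]$,
$$\operatorname{Ent}(h^q)\le C\,\mathcal E(h^{q/2})\le C_0\,\mathbb E\big[h^{q-1}\operatorname{Ent}(g\mid X)\big].\tag{6}$$

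Consider the density $F=h^{q-1}g/\mathbb Eh^q$, and set
$$a=\mathbb E\Big[F\log\frac{h^q}{\mathbb Eh^q}\Big],\qquad b=\mathbb E\Big[F\log\frac gh\Big].$$
Then $\operatorname{Ent}(F)=a+b$, and (6) says that $0\le a\le C_0b$. By Fact 1,
$$2\Big(b+\frac aq+\log\|h\|_q\Big)=\mathbb E[F\log g^2]\le a+b+2\log\|g\|_2 .$$
Thus $2\log(\|h\|_q/\|g\|_2)\le(1-2/q)a-b$. This is nonpositive for $q=2+1/C_0$. ∎

## Appendix D: Proof of Proposition 1

**Step 1: Smoothing.** Let $f,g$ generate $Q$, and define $\mathcal LF=\sum_i(F-\mathbb E[F\mid X_{-i}])$. This operator is self-adjoint, with $\langle F,\mathcal LF\rangle=\mathcal E(F)$. The operator $e^{-t\mathcal L}$ is Markov, so $\tilde f=e^{-t\mathcal L}f$ is simplex-valued. The spectral theorem gives
$$\sum_u\mathcal E(\tilde f_u)\le1/t,\qquad\|h-e^{-t\mathcal L}h\|_2^2\le t\,\mathcal E(h).$$
For $h=\mathbb E[g_v\mid X]$, Lemma 2 yields
$$|\mathbb E[(f_u-\tilde f_u)g_v]|=|\langle f_u,h-e^{-t\mathcal L}h\rangle|\le C\sqrt t\,\|f_u\|_2\|g_v\|_2 .$$
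Both $\sum_u\|f_u\|_2$ and $\sum_v\|g_v\|_2$ are at most $\sqrt k$. Smoothing $f$, and then $g$ in the same way, thus changes the output law by at most $Ck\sqrt t$. Put
$$e_i=\sum_u\mathbb E\operatorname{Var}(\tilde f_u\mid X_{-i})+\sum_v\mathbb E\operatorname{Var}(\tilde g_v\mid Y_{-i})$$
for $i\in[n]$, and $e_i=0$ otherwise. Then $\sum_ie_i\le2/t$.

**Step 2: Coupling.** Let $\tau=1/L$. Choose $\ell\le C\log L$ such that $|K^{\ell+1}(s,s')/\pi(s')-1|\le\tau/4$ for all $s,s'$. Extend the stationary chain beyond $[n]$. Cover $[n]$ by consecutive intervals $I_j$, each consisting of a gap $G_j$ of length $\ell$ followed by a block $B_j$ of length $L$. By averaging over the offset, we may assume that
$$\sum_j\sum_{i\in G_j}e_i\le\frac{2\ell}{Lt}.\tag{7}$$

Let $s$ be the last state in $I_{j-1}$ and $s'$ the first state in $B_j$. Define
$$\theta_j=(1-\tau)\frac{\pi(s')}{K^{\ell+1}(s,s')},$$
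with $\theta_1=1-\tau$. Then $\tau/2\le1-\theta_j\le2\tau$. Let $\pi_L$ be the law of $S^L$, and draw $Z_j'\sim\pi_L$ independently of everything else. Given $S$, independently for each $j$, set $Z_j=S_{B_j}$ with probability $\theta_j$, and $Z_j=Z_j'$ otherwise.

Write $R_j=(S_{I_j},Z_j)$. Given $R_1,\dots,R_{j-1}$, the probability that the block is retained and equals $z$ is exactly $(1-\tau)\pi_L(z)$. Hence the $Z_j$ are IID with law $\pi_L$, and their observations $(Z_j^X,Z_j^Y)$ are IID with law $P_L$.

The transition probabilities of the chain $(R_j)$ depend on $R_{j-1}$ only through $s$. Changing $s$ changes the first transition in $I_j$ by a factor of at most $1/\delta$. It changes $\theta_j$ and $1-\theta_j$ by factors of at most $4$. So $(R_j)$ is a $\delta/4$-chain, and it remains one given $Z^X=(Z_j^X)_j$.

**Step 3: Estimation from the independent blocks.** Let $F=\tilde f_u$. By Lemma 1(i),
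$$\mathbb E\operatorname{Var}(F\mid Z^X)\le C\sum_j\mathbb E\operatorname{Var}(F\mid R_{-j},Z_j^X).\tag{8}$$
Fix $j$. Let $O$ denote the states outside $I_j$, and put $\hat F(O,x)=\mathbb E[F\mid O,X_{B_j}=x]$. Using $\hat F(O,Z_j^X)$ as an estimate of $F$, we bound the $j$th term of (8) by
$$\mathbb E\operatorname{Var}(F\mid O,X_{B_j})+2\tau\,\mathbb E\big(F-\hat F(O,Z_j'^X)\big)^2.\tag{9}$$

Apply Lemma 1(i) conditionally on $(O,X_{B_j})$. Sites of $B_j$ contribute nothing, because $F$ is a function of $X$. So the first term of (9) is at most $C\sum_{i\in G_j}\mathbb E\operatorname{Var}(F\mid S_{-i})$.

For the second term, positivity gives $\mathbb P(S_{B_j}=z\mid O)\ge\delta^2\pi_L(z)$. Centering both $F$ and $\hat F$ at $\mathbb E[F\mid O]$, and using Lemma 1(i) again,
$$\mathbb E\big(F-\hat F(O,Z_j'^X)\big)^2\le(2+2\delta^{-2})\,\mathbb E\operatorname{Var}(F\mid O)\le C\sum_{i\in I_j}\mathbb E\operatorname{Var}(F\mid S_{-i}).$$

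The same bounds hold for Bob. The simplex-valued functions $f'=\mathbb E[\tilde f\mid Z^X]$ and $g'=\mathbb E[\tilde g\mid Z^Y]$ form a protocol for $P_L$. By (7)–(9),
$$\|\tilde f-f'\|_2^2+\|\tilde g-g'\|_2^2\le\frac{C\log L}{Lt}.$$
The total change in the output law is therefore at most $Ck\sqrt t+C\sqrt{k\log L/(Lt)}$. Take $t=\sqrt{(\log L)/L}$. ∎

## Appendix E: Proof of Theorem 2

In this appendix, constants depend only on $q$. By the singular value decomposition, choose orthonormal bases $1=\phi_0,\phi_1,\dots$ and $1=\psi_0,\psi_1,\dots$ for the functions of one letter, such that
$$\mathbb E[\phi_i\psi_j]=\rho_j\mathbf 1\{i=j\},\qquad\rho=\rho_1\ge\rho_2\ge\dots\ge0.$$
Set $\rho_j=0$ for unmatched indices. Applying hypercontractivity to $1+t\psi_1$ and letting $t\to0$ gives
$$(q-1)\rho^2\le1.\tag{10}$$
In particular, $1-\rho\ge1/C$.

Fix a protocol $f,g$ on $n$ letters and a parameter $\gamma\le k^{-2}$ that is below a small constant. We approximate its output law within $Ck^2\gamma$ using $C\gamma^{-20/(q-2)}$ letters. The theorem then follows by taking $\gamma=\epsilon/(Ck^2)$.

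If $\rho<\gamma$, every $|\operatorname{Cov}(f_u,g_v)|$ is below $\gamma$, and independent outputs suffice. So assume $\rho\ge\gamma$. Let $T$ be conditional expectation from functions of $Y^n$ to functions of $X^n$, acting componentwise. Let $D_i$ subtract from a function its average over letter $i$.

**Step 1: Softmax form.** Let $\sigma(p)_u=e^{p_u}/\sum_{u'}e^{p_{u'}}$ and $\lambda=\gamma^3$. Choose $w:\mathcal Y^n\to\mathbb R^k$ to maximize
$$\mathbb E\Big[\sum_uf_u\,Tw_u-\log\sum_ue^{Tw_u}\Big]-\frac\lambda2\|w\|_2^2 .$$
The expectation is nonpositive, and it equals $-\log k$ at $w=0$. So a maximizer exists and satisfies $\lambda\|w\|_2^2\le2\log k$. The first-order condition is
$$T^*\big(f-\sigma(Tw)\big)=\lambda w.\tag{11}$$
Whatever Bob's function is, replacing $f$ by $\sigma(Tw)$ changes each output probability by at most $\lambda\|w\|_2\le\sqrt{2\lambda\log k}\le\gamma$. In the same way, replace $g$ by $\sigma(T^*w')$.

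Put $\iota_i=\|D_iw\|_2^2+\|D_iw'\|_2^2$. The operators $T$ and $T^*$ shrink a product basis function involving $j$ letters by a factor of $\rho^j$ or smaller. Hence (11) and its analogue for $w'$ give
$$\sum_i\iota_i\le4\lambda^{-2}\max_jj\rho^{2j}\le C\gamma^{-6}.\tag{12}$$

**Step 2: Gaussian replacement.** Let $H=\{i:\iota_i>\gamma^{14/(q-2)}\}$. By (12), $|H|\le C\gamma^{-20/(q-2)}$. Expand $(p,p')=(Tw,T^*w')$ in the product bases. For each $i\notin H$ in turn, replace the vector $(\phi_j(X_i),\psi_j(Y_i))_{j\ge1}$ by an independent centered Gaussian vector $(G_{ij},G'_{ij})_{j\ge1}$ with the same covariance.

Consider $\Psi(p,p')=\sigma(p)_u\sigma(p')_v$. Its second and third derivatives in unit directions are bounded by an absolute constant. The remainder of its second-order Taylor expansion with increment $z$ is therefore at most $C\min(|z|^2,|z|^3)\le C|z|^q$.

At the replacement of letter $i$, write $(p,p')=W+z$. Here $W$ does not involve that letter, and $z$ is linear in its vector, with coefficients independent of that vector. The Taylor polynomial of $\Psi$ at $W$ has the same expectation before and after the replacement.

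Both before and after, each component of $z$ is the image of some $D_iw_u$ or $D_iw_v'$ under a tensor product of one-letter maps. Each such map is a conditional expectation, the map
$$F\mapsto\mathbb EF+\sum_{j\ge1}\rho_j\langle F,\psi_j\rangle G_j$$
with independent standard Gaussians $G_j$, or the analogous map for $\phi_j$. All are contractions from $L^2$ to $L^q$, by hypothesis or by (10) and Fact 2. Fact 2 and Minkowski's inequality now give $\mathbb E|z|^q\le\iota_i^{q/2}$. In total, each output probability changes by at most
$$C\sum_{i\notin H}\iota_i^{q/2}\le C\gamma^{-6}\gamma^{7}=C\gamma.$$

A Gaussian pair of correlation $\rho_j\le\rho$ can be obtained from one of correlation $\rho$ using private noise. Averaging over that noise gives simplex-valued functions, again written $f(X_H,G)$ and $g(Y_H,G')$. Here $G,G'\in\mathbb R^N$ are $\rho$-correlated standard Gaussian vectors. Call the resulting output law $Q'$.

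**Step 3: Projection.** Take $m=\lceil\gamma^{-18/(q-2)}\rceil$ new letters, and form the vectors $a=(\phi_1(X_j))_{j\le m}$ and $b=(\psi_1(Y_j))_{j\le m}$. Let $\bar a,\bar b$ be their normalizations, with a fixed unit vector used in place of a zero vector. For an $N\times m$ matrix $M$, the protocol $f(X_H,M\bar a)$, $g(Y_H,M\bar b)$ uses $|H|+m$ letters. Denote its output law by $Q_M$. We analyze it for $M$ with independent standard Gaussian entries.

Let $(a',b')$ be an independent copy of $(a,b)$. The Gram matrix of $a,b,a',b'$, divided by $m$, has a block diagonal expectation with two blocks $\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$. Hypercontractivity gives $\|\phi_1\|_q,\|\psi_1\|_q\le1/\rho\le1/\gamma$. By Fact 4 with $r=q/2$, each entry has expected absolute deviation at most
$$4\gamma^{-2}m^{-(q-2)/q}\le4\gamma^4.$$
So, except with probability $C\gamma^2$, all entries are within $\gamma^2$ of their means. Since $1-\rho\ge1/C$, on this event:

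- $|\langle\bar a,\bar b\rangle-\rho|\le C\gamma^2$;
- any unit vectors in $\operatorname{span}(a,b)$ and $\operatorname{span}(a',b')$ have inner product at most $C\gamma^2$.

Fix $(u,v)$, and let $R(M;a,b)\in[0,1]$ be the probability of this output given $M,a,b$. Given $a,b$, the vectors $M\bar a$ and $M\bar b$ are standard Gaussian with correlation $r=\langle\bar a,\bar b\rangle$. Hermite expansion gives $\mathbb E_MR=\sum_jc_jr^j$, where $\sum_j|c_j|\le1$ and $\sum_jc_j\rho^j=Q'(u,v)$. Since $|r^j-\rho^j|\le|r-\rho|/(1-\rho)$ for $|r|\le1$, the first property implies
$$|\mathbb E_MQ_M(u,v)-Q'(u,v)|\le C\gamma^2.$$

Moreover, $R(M;a,b)$ depends on $M$ only through its restriction to $\operatorname{span}(\bar a,\bar b)$. By Fact 3 and the second property,
$$\operatorname{Var}_MQ_M(u,v)=\mathbb E\operatorname{Cov}_M\big(R(M;a,b),R(M;a',b')\big)\le C\gamma^2 .$$
Thus $\mathbb E_M\,d_{TV}(Q_M,Q')\le Ck^2\gamma$, and some fixed $M$ attains this bound. ∎

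## Appendix F: Proof of Theorem 4

Constants in this appendix are absolute, and the outputs take values $\pm1$.

**Upper bound.** Consider independent stationary windows of length $n+2$. Alice marks a window if she sees $01^n0$, which has probability $p=\pi(o)\lambda_n=e^{-\Theta(n)}$. Bob marks it if he sees $n$ nonzero letters between two zeros. Bob's marks are a subset of Alice's, and he shares each of her marks with probability at least $1-1/n$.

Each agent outputs the parity of the index of the first marked window among $\lceil n/p\rceil$ windows, or $1$ if there is none. Alice's bit has bias $O(p+e^{-n})$, and the bits differ with probability $O(1/n)$. Since $K^2$ is positive, gaps of length $Cn$ make actual windows independent up to total error $e^{-n}$. Take $n=\lceil C/\epsilon\rceil$.

**Lower bound.** Suppose that $d$ samples achieve a small distance $\epsilon$. Put $r=\lceil C\log(1/\epsilon)\rceil$ and $n=\lceil C\log(d/\epsilon)\rceil$. Conditioning on $S_{-r}=S_{d+r}=o$ multiplies the probability of each value of $S^d$ by $1+O(e^{-r/C'})$, for an absolute constant $C'$. Under this conditioning, a run longer than $n$ has probability $O((d+2r)2^{-n})$. Condition also on its absence. For large enough $C$, the output law is now within $2\epsilon$ of a common fair bit.

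Let $\Gamma$ be the set of Alice's runs, each extended by the site that follows it. It is a family of disjoint intervals in $(-r,d+r]$ with lengths between $2$ and $n+1$. Its law is proportional to $\prod_{b\in\Gamma}z_b$, where $z_b=\lambda_j/0.97^{j+1}$ for $|b|=j+1$. At most $|b|(j+1)$ intervals of length $j+1$ meet $b$. Summing the series given by (1),
$$\sum_{c\cap b\ne\emptyset}z_c|c|\le|b|\sum_{j\ge1}\frac{(j+1)^2\lambda_j}{0.97^{j+1}}\le\frac{|b|}2.\tag{13}$$

We claim that every function $h$ satisfies
$$\operatorname{Var}h(\Gamma)\le2\,\mathbb E\sum_{b\in\Gamma}\big(h(\Gamma)-h(\Gamma\setminus b)\big)^2.\tag{14}$$
Consider the reversible dynamics that deletes each interval at rate $1$ and inserts each admissible interval $b$ at rate $z_b$. The expectation in (14) is its Dirichlet form, so it suffices to show that its spectral gap is at least $\frac12$.

Let $\mathcal G$ be the generator, and suppose $\mathcal GF=-\kappa F$ with $F$ nonconstant. Choose $(\Gamma,b)$ to maximize $|F(\Gamma\cup b)-F(\Gamma)|/|b|$, and call the maximum $\Lambda$. We may take the difference to be positive. The terms of $\mathcal GF(\Gamma\cup b)-\mathcal GF(\Gamma)$ are of three kinds:

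- Moves available in both configurations contribute at most $0$, by maximality.
- Deletion of $b$ contributes $-\Lambda|b|$.
- Insertions of intervals meeting $b$ contribute at most $\Lambda|b|/2$, by (13).

Hence $\kappa\ge\frac12$, which proves (14).

Now let $h=\mathbb E[V\mid\Gamma]$, and let $\xi_b$ indicate that Bob sees the run $b$. Given $\Gamma$, these indicators are independent, and their means $a_b$ satisfy $a_b/(1-a_b)\le n+1$. Bob cannot distinguish a missed run from an absent one, so
$$h(\Gamma)-h(\Gamma\setminus b)=\frac{\operatorname{Cov}(V,\xi_b\mid\Gamma)}{1-a_b}.$$
Bessel's inequality and (14) give $\operatorname{Var}h\le2(n+1)\,\mathbb E\operatorname{Var}(V\mid\Gamma)$. Since $U$ and $V$ are independent given $\Gamma$,
$$1-4\epsilon^2\le\operatorname{Var}V\le(2n+3)\,\mathbb E\operatorname{Var}(V\mid\Gamma)\le(2n+3)\,\mathbb E(U-V)^2\le8\epsilon(2n+3).$$
Thus $n=\Omega(1/\epsilon)$, and so $d=\exp(\Omega(1/\epsilon))$. ∎
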